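# Minimax and Computational Limits to Learning Bidirectional Interactions with Heteroscedastic Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonproportional conditional variances identify the two coefficients of a simultaneous system, and Tanaka (2026) estimates them jointly with neural mean and variance functions. We ask how far any estimator can improve on such a fit. We consider stable systems with variances bounded above and below, bounded kurtosis, and a curvature determinant of at least $\delta^2$, for small $\delta$. A black-box fit has known uniform errors $b$ in the conditional mean and $v$ in the conditional covariance, and $n$ new observations are available. When $v$ is below a small multiple of $\delta$, the minimax risk has order $\delta^{-1}\min\{v,n^{-1/2}+b^2\}$. For Gaussian shocks, $b^2$ is replaced by $\min\{b^2,\,b\sqrt{v\log(e/v)/\log n}\}$, so a fit of fixed accuracy can be corrected at exactly the rate $(\log n)^{-1/2}$. When $v$ exceeds a large multiple of $\delta$, uniform consistency is impossible for general shocks, and our Gaussian bounds match outside a logarithmic window of $b$. If local pseudorandom generators with polynomial stretch are secure against circuits, the Gaussian lower bounds persist for polynomial-time estimators when the true functions are small two-hidden-layer networks of binary covariates. Without an informative fit, such estimators cannot uniformly recover even the signs of the coefficients, although exhaustive likelihood maximization converges at a polynomial rate.

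Keywords: simultaneous equations, heteroscedasticity, minimax lower bounds, computational hardness

## 1 Introduction

When two outcomes determine each other, a regression of either one on the other mixes the two directions of influence. Variation in the shock variances can separate them. Tanaka [1] applies this principle to the system
$$y_{1i}=\gamma_1y_{2i}+f_1(x_i)+\varepsilon_{1i},\qquad y_{2i}=\gamma_2y_{1i}+f_2(x_i)+\varepsilon_{2i},$$
where the shocks are conditionally uncorrelated with variances $g_1(x_i)$ and $g_2(x_i)$. His estimator, SEM-DNN, fits four networks and the two coefficients by Gaussian quasi-likelihood. He shows that the profiled population criterion has curvature proportional to
$$H_\rho=\begin{pmatrix}\mathrm E\rho^{-1}&1\\1&\mathrm E\rho\end{pmatrix},\qquad \rho=g_1/g_2 .$$
Learned nuisance functions, weak identification and faster optimization are left as topics for further work.

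We study the limits of progress on these topics. A fitted model is given, with mean error $b$ and covariance error $v$, and $\det H_\rho\ge\delta^2$. The fit may be revised in any way using $n$ new observations. The difficulty is that errors in the two fitted means act as a hidden common cause. Since the variances are also uncertain, this common cause can be disguised as Gaussian noise.

There are three results. First, we find the minimax risk when the covariance fit is accurate relative to $\delta$, including the logarithmic factors that arise for Gaussian shocks. Second, we determine what is lost without such a fit, up to one logarithmic window. Third, under a standard cryptographic assumption, we show that a small and correctly specified network architecture does not let efficient estimators escape the Gaussian lower bounds. The table gives the statistical rates, with $K_v=\log n/\log(e/v)$.

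| Covariance fit | Bounded kurtosis | Gaussian shocks |
|---|---|---|
| $v\le c_0\delta$ | $\delta^{-1}\min\{v,\ n^{-1/2}+b^2\}$ | $\delta^{-1}\min\{v,\ n^{-1/2}+\min(b^2,b\sqrt{v/K_v})\}$ |
| $v\ge C_0\delta$ | $1$ | $\min\{1,\ \delta^{-2}n^{-1/2}+b^2/\delta\}$, unless $\delta/K_\delta<b^2<C_0\delta$ |

The model belongs to the literature on identification through heteroscedasticity [2, 3, 4], which Milunovich [5] reviews. Lewis [6] develops inference that is robust to weak variance changes. To our knowledge, this literature contains no minimax or computational lower bounds with learned mean and variance functions.

Our criterion is the structure-agnostic risk of Balakrishnan et al. [7]. The closest result is that of Jin et al. [8] for the partially linear model with Gaussian treatment noise of known variance. Their lower and upper bounds differ by the factor $\{\log n/\log(1/\epsilon)\}^3$, where $\epsilon$ is a nuisance error. Later work on that model separates approximation error from stochastic error [9, 10]. Kotekal [11] obtains the rate $\log\log n/\log n$ for a constant Gaussian variance with bounded unknown means. Here the variances are unknown functions that also supply the identification. This produces the term $b\sqrt{v/K_v}$, for which we prove matching bounds.

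Several tools are borrowed. Moment matching by duality and estimation by Hermite polynomials follow [12, 13], and random cellwise nuisance functions follow [14]. The fourth-moment estimator comes from source separation [15]; see [16] for identification with dependent components. The representation of a normal law by stopped Brownian motion appears in Nguyen and Nguyen [17]. The encoding of Goldreich's generator [18] in a shallow network follows Daniely and Vardi [19]. The main new tools are Proposition 1 and the estimator of Section 3.2.

Section 2 sets out the model and the results, Section 3 constructs the estimators, and Section 4 concludes. All proofs are in Appendix A.

## 2 Method

### 2.1 Structural model

Fix $0<\bar\gamma<1$, $0<\underline g<1<\bar g$ and $\kappa\ge4$. Constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on these four numbers unless stated otherwise. Norms are Euclidean or operator norms. Put
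$$\mathcal G=[-\bar\gamma,\bar\gamma]^2,\qquad \Gamma(\gamma)=\begin{pmatrix}1&-\gamma_1\\-\gamma_2&1\end{pmatrix}.$$

**Assumption 1 (Structural primitives).** The observations $(x_i,y_i)\in[0,1]^J\times\mathbb R^2$ are i.i.d., and $\Gamma(\gamma_0)y=f(x)+\varepsilon$ for some $\gamma_0\in\mathcal G$.

- (S1) $\mathrm E(\varepsilon\mid x)=0$ and $\operatorname{Var}(\varepsilon\mid x)=\operatorname{diag}\{g_1(x),g_2(x)\}$, with $\underline g\le g_k\le\bar g$ and $\mathrm E(\varepsilon_k^4\mid x)\le\kappa g_k^2$.
- (S2) $\det H_\rho\ge\delta^2$.

This is a quantitative form of the primitives in [1], with bounds on the variances and kurtosis added. The covariate law is unknown. In the *Gaussian model*, $\varepsilon$ is also normal given $x$. Write $\mu(x)=\mathrm E(y\mid x)$, $\Sigma(x)=\operatorname{Var}(y\mid x)$ and $g=(g_1,g_2)^\top$.

### 2.2 Fitted models and minimax risk

A *fit* consists of $\tilde\gamma\in\mathcal G$ and measurable functions $\tilde f_k$ and $\tilde g_k\in[\underline g,\bar g]$. It is treated as fixed, as when it comes from a separate training sample. Let $\tilde\mu$ and $\tilde\Sigma$ be the conditional mean and covariance that it implies.

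**Assumption 2 (Accuracy of the fit).** Almost surely, $\|\mu-\tilde\mu\|\le b$ and $\|\Sigma-\tilde\Sigma\|\le v$.

Define
$$\mathcal R_n=\sup_{J,\ \mathrm{fit}}\ \inf_{\widehat\gamma}\ \sup_P\ \mathrm E_P\|\widehat\gamma-\gamma_0\|,$$
where $P$ ranges over the laws satisfying Assumptions 1 and 2. The estimator may use the fit and $(\delta,b,v)$. Let $\mathcal R_n^G$ be the same risk in the Gaussian model.

Throughout, $n\ge8$, $b\ge0$ and $0<\delta\le\delta_0$. The constants $\delta_0,c_0$ are sufficiently small and $C_0$ is sufficiently large. The parameters $\delta,b,v$ may depend on $n$.

### 2.3 Statistical limits for bidirectional interactions

Let $c_\gamma(x)$ be the off-diagonal entry of $\Gamma(\gamma)\Sigma(x)\Gamma(\gamma)^\top$. We begin with a quantitative version of the diagonalization lemma in [1].

**Lemma 1 (Global separation).** *Under Assumption 1, $\mathrm E(gg^\top)\succeq c\delta^2I$. For every $\gamma\in\mathcal G$, we have $c_\gamma=\alpha_\gamma^\top g$ with $\|\alpha_\gamma\|\asymp\|\gamma-\gamma_0\|$. Hence $\mathrm Ec_\gamma^2\ge c\delta^2\|\gamma-\gamma_0\|^2$.*

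Appendix A.1 contains the proof.

A residual covariance of size $\tau$ can therefore correspond to a coefficient error of at most order $\tau/\delta$. The next result shows how much covariance a bounded mean error can imitate. Consider bounded random pairs $(m,\Delta)$, where $m\in\mathbb R^2$ and $\Delta$ is a symmetric matrix. Two such pairs *match to order $2N$* if their functions
$$z\mapsto \mathrm E\exp(z^\top m+z^\top\Delta z/2)$$
have the same Taylor coefficients up to total degree $2N$.

**Proposition 1 (Bounded means can imitate Gaussian covariance).** *For each $N\ge1$ there is a law $\nu_N$ on $[-1,1]$ with the following property. Let*
$$0<\tau\le c\min\{b^2,\ b\sqrt{v/N}\}.$$
*Let $\xi_1,\xi_2$ be independent with law $\nu_N$, let $\Delta=v\operatorname{diag}(\xi_1,\xi_2)$, and let $V=V(\xi)$ be measurable with $\tau I\preceq V\preceq3\tau I$. Then $(0,\Delta+V)$ matches to order $2N$ a pair $(m',\Delta')$ with $\|m'\|\le b$, $\Delta'$ diagonal and $\|\Delta'\|\le v$.*

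Appendix A.2 contains the proof.

A Gaussian common cause would imitate $V$ exactly, but it is unbounded. The proposition says that its tails can be traded for random changes in the two diagonal variances. The next theorem shows that the resulting lower bound is attained.

**Theorem 1 (Informative covariance fit).** *If $0<v\le c_0\delta$, then, with $K_v=\log n/\log(e/v)$,*
$$\mathcal R_n\asymp\frac1\delta\min\{v,\ n^{-1/2}+b^2\},\qquad
\mathcal R_n^G\asymp\frac1\delta\min\Big\{v,\ n^{-1/2}+\min\big(b^2,\ b\sqrt{v/K_v}\big)\Big\}.$$

Appendices A.3 and A.5 contain the proof.

The fitted coefficient $\tilde\gamma$ has worst-case error of order $v/\delta$. For general shocks, its order can be improved exactly when $n^{-1/2}+b^2=o(v)$. Gaussian shocks allow more. With $\delta,b,v>0$ fixed, neither nuisance fit is consistent, yet $\gamma_0$ is estimable at the optimal rate $(\log n)^{-1/2}$.

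**Theorem 2 (Uninformative covariance fit).** *If $C_0\delta\le v\le\infty$, then $\mathcal R_n\asymp1$ and*
$$c\min\Big\{1,\ \frac1{\delta^2\sqrt n}+\frac{\min(b^2,\,b\sqrt{\delta/K_\delta})}{\delta}\Big\}\le\mathcal R_n^G\le C\min\Big\{1,\ \frac1{\delta^2\sqrt n}+\frac{b^2}\delta\Big\}.$$
*If also $b^2\ge C_0\delta$, then $\mathcal R_n^G\asymp1$.*

Appendices A.4 and A.5 contain the proof.

Under Gaussian shocks, an accurate mean fit can therefore replace the variance networks, at the price of a factor $1/\delta$ in the sampling term. The upper bound is sharp except possibly when $\delta/K_\delta<b^2<C_0\delta$. There the gap is $O(1+\sqrt{K_\delta})$, which is bounded if $\delta$ decreases as a fixed power of $n$.

### 2.4 Computational limits for neural models

The preceding lower bounds allow arbitrary nuisance functions. One might hope to avoid them when the networks are correctly specified.

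Fix $0<a<1$, $0<g_{\min}<\underline g$, and one of the activations ReLU, GELU and softplus. Let $\mathcal N_n$ consist of the Gaussian laws with the following properties.

- The covariates lie in $\{0,1\}^J$ with $J\le n^a$.
- Each $f_k$ is a network, and each $g_k$ equals $g_{\min}$ plus the softplus of a network.
- The four networks have two hidden layers, width at most $\log^3n$, and parameters bounded by $n^{15}$.

**Assumption 3 (Local pseudorandom generators).** For every integer $q>1$ there are $k$ and $Q:\{0,1\}^k\to\{0,1\}$ with the following property. Draw a uniform key $\sigma\in\{0,1\}^p$ and $p^q$ independent uniform $k$-tuples $S_i$ of distinct indices. Every polynomial-size circuit family, for all large $p$, has advantage at most $1/3$ in distinguishing the pairs $(S_i,Q(\sigma_{S_i}))$ from the same tuples with independent fair bits.

This is the assumption of [19], stated for circuits. Below, a circuit estimator may be randomized. It reads the covariates and a fixed binary encoding of each outcome.

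**Theorem 3 (Correct neural specification).**

*(a) Suppose Assumption 3 holds, and fix $L$. For large $n$ and $\delta,b,v\ge1/n$, the lower bounds on $\mathcal R_n^G$ in Theorems 1 and 2 remain valid, under their stated conditions, when $P$ is restricted to $\mathcal N_n$ and $\widehat\gamma$ to circuits of size $n^L$.*

*(b) A maximum likelihood estimator based on exhaustive search, which uses no fit, has risk at most $C_a\delta^{-1}n^{(a-1)/2}\log^2n$ at every law in $\mathcal N_n$ satisfying Assumption 1.*

**Corollary 1 (Signs are hard to recover).** *Suppose Assumption 3 holds. There is a constant $\theta_0>0$ such that, for fixed $\delta\le\delta_0$, $a$ and $L$, and all large $n$, no circuit of size $n^L$ decides between $\gamma_0=(\theta_0,-\theta_0)$ and $\gamma_0=(-\theta_0,\theta_0)$ with success probability at least $0.9$ at every such law in $\mathcal N_n$ satisfying Assumption 1.*

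Appendix A.6 contains both proofs.

Correct specification, Gaussian shocks and fixed positive curvature thus do not suffice for a guarantee on any efficient training rule. The application in [1] reports runs with opposite signs and almost equal validation loss. The corollary is a worst-case statement and does not explain those data, but it shows that a better optimizer cannot remove sign errors in general.

## 3 Learning algorithms

Write $w_i=y_i-\tilde\mu(x_i)$ and $\Gamma=\Gamma(\gamma)$. None of the following estimators retrains a network.

### 3.1 Projected residual products

Let $p_\gamma\in\mathbb R^n$ have entries $(\Gamma w_i)_1(\Gamma w_i)_2$. Let $\Pi$ be the orthogonal projection onto the span of the two vectors $(\tilde g_k(x_i))_{i\le n}$. The *projection estimator* minimizes $\|\Pi p_\gamma\|$ over $\mathcal G$. It is a moment estimator in the tradition of [2, 3], with fitted variances as instruments.

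### 3.2 Reflection of generating functions

At $\gamma_0$, the sum and the difference of the two residuals have equal conditional variances. In the logarithm of a Gaussian generating function, a variance discrepancy grows quadratically with the argument, whereas a bounded mean error grows only linearly. We therefore compare the sum and the difference at a large argument.

This estimator is used when $K=K_v\ge100$ and $v/K\le b^2\le vK$. Fix a large constant $C_1$ and then a small constant $c_1$. Put
$$N=\lfloor K/20\rfloor,\qquad T^2=c_1N/v .$$

1. Divide the range of $\tilde\rho=\tilde g_1/\tilde g_2$ into $O(1/v)$ intervals of length at most $v$. Call their preimages *cells*, and retain the cells with sample frequency at least $v^3$.
2. Take a grid of mesh $v/N$ in $\mathcal G$. Call a grid point *admissible* if $|(\Gamma\tilde\Sigma(x_i)\Gamma^\top)_{12}|\le C_1v$ for all $i$.
3. Put $z_\pm=T\Gamma^\top(1,\pm1)^\top$ and $q(x)=T^2\operatorname{tr}(\Gamma\tilde\Sigma(x)\Gamma^\top)$. Let $\Phi_{i\pm}$ be the sum of the Taylor coefficients, up to order $2N$, of
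$$t\mapsto\cosh(t\,z_\pm^\top w_i)\,e^{-t^2q(x_i)/2}.$$
4. For each cell $A$, put $\widehat M_\pm=n^{-1}\sum_i1_A(x_i)\Phi_{i\pm}$.

The *reflection estimator* minimizes $\max_A|\log(\widehat M_+/\widehat M_-)|$ over admissible points, with the maximum taken over retained cells. It returns $\tilde\gamma$ if this is undefined.

### 3.3 Fourth moments without a variance fit

Let $\widehat S=n^{-1}\sum_iw_iw_i^\top$. Rotate $\widehat S^{-1/2}$ to a matrix $\widehat W$ for which $\sum_i\{(1,\mathrm i)\widehat Ww_i\}^4$ is real and nonnegative. Order its rows so that $|\widehat W_{12}\widehat W_{21}|\le|\widehat W_{11}\widehat W_{22}|$. The *fourth-moment estimator* is the projection of
$$(-\widehat W_{12}/\widehat W_{11},\ -\widehat W_{21}/\widehat W_{22})$$
onto $\mathcal G$.

## 4 Conclusion

Population curvature is only one determinant of the accuracy available in a heteroscedastic simultaneous system. Given an informative covariance fit, Theorem 1 gives the exact order of the best black-box correction. Without one, uniform consistency fails for general shocks but is possible for Gaussian shocks with an accurate mean fit. Under Assumption 3, small correctly specified networks do not remove the Gaussian lower bounds for efficient estimators.

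We have not determined the risk in the band $c_0\delta<v<C_0\delta$ or closed the logarithmic window in Theorem 2. Adaptation to unknown $b$ and $v$ also remains open.

## Appendix A Proofs

### A.1 Proof of Lemma 1

Let $d_0=1-\gamma_{10}\gamma_{20}$. Multiplying out $\Gamma(\gamma)\Gamma(\gamma_0)^{-1}$, as in [1], gives
$$d_0^2c_\gamma=(1-\gamma_1\gamma_{20})(\gamma_{20}-\gamma_2)\,g_1+(1-\gamma_2\gamma_{10})(\gamma_{10}-\gamma_1)\,g_2 .$$
The factors $d_0$, $1-\gamma_1\gamma_{20}$ and $1-\gamma_2\gamma_{10}$ lie in $[1-\bar\gamma^2,2]$. This proves the claim about $\alpha_\gamma$. For any $\alpha\in\mathbb R^2$,
$$\mathrm E\frac{(\alpha^\top g)^2}{g_1g_2}=\alpha_1^2\mathrm E\rho+2\alpha_1\alpha_2+\alpha_2^2\mathrm E\rho^{-1}\ge\frac{\det H_\rho}{\operatorname{tr}H_\rho}\|\alpha\|^2 .$$
The bounds on $g_k$ complete the proof. □

### A.2 Proof of Proposition 1

We use the Markov–Bernstein and restricted-range inequalities for the Hermite weight [20, 21]. They state that, for an absolute constant $C$ and every polynomial $p$ of degree at most $N$,
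$$\int|p'|e^{-t^2/2}dt\le C\sqrt N\int|p|e^{-t^2/2}dt,\qquad \int|p|e^{-t^2/2}dt\le C\int_{|t|\le C\sqrt N}|p|e^{-t^2/2}dt .$$
Let $\nu_N$ be the standard normal law conditioned on $|t|\le C\sqrt N$ and rescaled to $[-1,1]$. Then, for an absolute constant $C_*$,
$$\int|p'|\,d\nu_N\le C_*N\int|p|\,d\nu_N .\tag{1}$$

Rescaling $z$ replaces $(b,v,\tau)$ by $(b/\sqrt\tau,v/\tau,1)$, so assume $\tau=1$. Put $\lambda^2=2C_*N/v$. By taking $c$ small in the hypothesis, we can make $b/(1+\lambda)$ exceed any prescribed absolute constant.

**Duality.** Let $\Psi(m,\Delta)$ be the vector of Taylor coefficients of $\exp(z^\top m+z^\top\Delta z/2)$ up to degree $2N$. Let $\Omega$ be the compact set of pairs with $\|m\|\le b$, $\Delta$ diagonal and $\|\Delta\|\le v$. We must show that $\mathrm E\Psi(0,\Delta+V)$ lies in the convex hull of $\Psi(\Omega)$.

One coordinate of $\Psi$ is identically one. By the separation theorem, it suffices to prove $\mathrm EF(0,\Delta+V)\ge0$ for every linear combination $F$ of the coordinates that is nonnegative on $\Omega$. Such an $F$ is a polynomial of degree at most $N$ in $\Delta$. It inherits from the exponential the identities
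$$\frac{\partial^2F}{\partial m_k^2}=2\frac{\partial F}{\partial\Delta_{kk}},\qquad F(0,\Delta+V)=\int F(m,\Delta)\varphi_V(m)\,dm,\tag{2}$$
where $\varphi_V$ is the $N(0,V)$ density.

**Growth in the mean.** Give the polynomials of degree at most $N$ in $(\Delta_{11},\Delta_{22})$ the norm $\|p\|_*=\mathrm E|p(\Delta)|$. By (1) and Fubini's theorem, the operator $\mathcal L=2\,\partial/\partial\Delta_{11}$ has norm at most $\lambda^2$.

Fix $m_2$ and put $U(t)=F((t,m_2),\cdot)$. Then $U''=\mathcal LU$. Define
$$\mathcal C(r)=\sum_{j\ge0}\frac{r^{2j}\mathcal L^j}{(2j)!},\qquad \mathcal S(r)=\int_0^r\mathcal C(r')\,dr' .$$
For every $u$ we have $U(t)=\mathcal C(t-u)U(u)+\mathcal S(t-u)U'(u)$. Multiply by $\phi(u)=1-|u|$, integrate over $[-1,1]$, and integrate by parts. This gives
$$U(t)=\int_{-1}^1\{2\phi(u)\,\mathcal C(t-u)-\phi'(u)\,\mathcal S(t-u)\}U(u)\,du .$$
The operator in braces has norm at most $(2+|t-u|)e^{\lambda|t-u|}\le2e^{(1+\lambda)(|t|+1)}$. Repeating the argument in the second coordinate yields
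$$\|F(m,\cdot)\|_*\le4e^{(1+\lambda)(2\|m\|+2)}\,\mathcal I,\qquad \mathcal I=\int_{[-1,1]^2}\|F(u,\cdot)\|_*\,du .\tag{3}$$

**Positivity.** Since $I\preceq V\preceq3I$, we have $\varphi_V\ge1/(6\pi e)$ on $[-1,1]^2$ and $\varphi_V(m)\le e^{-\|m\|^2/6}$ everywhere. If $b\ge48(1+\lambda)$, the exponent in (3) is at most $\|m\|^2/12$ whenever $\|m\|>b$. Split the integral in (2) at $\|m\|=b$ and use $F\ge0$ on $\Omega$:
$$\mathrm EF(0,\Delta+V)\ge\mathcal I\Big\{\frac1{6\pi e}-4\int_{\|m\|>b}e^{-\|m\|^2/12}dm\Big\}.$$
This is nonnegative once $b$ exceeds an absolute constant. □

### A.3 Proof of the upper bounds in Theorem 1

Write $m=\mu-\tilde\mu$ and $h=\gamma-\gamma_0$. Statements about $x$ hold outside a null set. Note that $\|\Gamma\|\le2$ and that $\mathcal G$ is bounded.

**The fitted coefficient.** The matrix $\Gamma(\tilde\gamma)$ diagonalizes $\tilde\Sigma$, so $|c_{\tilde\gamma}|\le4v$. Lemma 1 gives $\|\tilde\gamma-\gamma_0\|\le Cv/\delta$.

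Also, $g_k$ is within $4v$ of $\{\Gamma(\gamma_0)\tilde\Sigma\Gamma(\gamma_0)^\top\}_{kk}$, which is a fixed bounded linear combination of $\tilde g_1,\tilde g_2$. Hence
$$c_\gamma=\beta_\gamma^\top\tilde g+O(v\|h\|),\qquad \|\beta_\gamma\|\le C\|h\| .\tag{4}$$

**The projection estimator.** We may assume $b\le1$ and $n\delta^2\ge1$, since otherwise $\tilde\gamma$ attains the bound. Identify functions with their vectors of sample values, and put $\|\cdot\|_n=n^{-1/2}\|\cdot\|$.

The vector $p_\gamma-c_\gamma$ is a bounded linear combination of the three vectors formed by the entries of $w_iw_i^\top-\Sigma(x_i)$. Given the covariates, each has independent coordinates with means $O(b^2)$ and bounded variances. Since $\Pi$ has rank at most two,
$$\mathrm E\zeta\le C(b^2+n^{-1/2}),\qquad \zeta=\sup_\gamma\|\Pi(p_\gamma-c_\gamma)\|_n .$$
Because $c_{\gamma_0}=0$, the minimizer satisfies $\|\Pi c_{\widehat\gamma}\|_n\le2\zeta$.

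Let $G=\mathrm E(gg^\top)$, with sample version $\widehat G$. The variable $\|G^{-1/2}g\|^2$ has mean two and is bounded by $C/\delta^2$. Chebyshev's inequality gives $\widehat G\succeq G/2$ except with probability $C/(n\delta^2)$. On this event, Lemma 1 and (4) give, for all $\gamma$,
$$\|\Pi c_\gamma\|_n\ge\|c_\gamma\|_n-Cv\|h\|\ge c\delta\|h\|,$$
provided $c_0$ is small. The risk is therefore at most $C(b^2+n^{-1/2})/\delta$. This proves the upper bound on $\mathcal R_n$.

**The reflection estimator.** The two rates in Theorem 1 have the same order unless $K\ge100$ and $v/K\le b^2\le vK$. Assume these conditions. Then
$$K\le24N,\qquad e/v\le n^{0.01},\qquad (e/v)^N\le n^{0.05}.$$

*Step 1: cells.* By (4), the oscillation of $c_\gamma/\tilde g_2$ on any cell is at most $Cv\|h\|$. Cells of probability below $2v^3$ have total mass $O(v^2)$, and $|c_\gamma|\le C\|h\|$. Lemma 1 therefore shows, for small $c_0$, that each $\gamma\ne\gamma_0$ has a cell $A_\gamma$ of probability at least $2v^3$ such that
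$$c_\gamma\ \text{has constant sign on }A_\gamma,\qquad |c_\gamma|\ge c\delta\|h\|\ \text{on }A_\gamma .\tag{5}$$

By Chebyshev's inequality, all cell frequencies are within $v^3/2$ of their probabilities, except with probability $C/(nv^7)\le Cn^{-1/2}$. Then every $A_\gamma$ is retained, and every retained cell has probability at least $v^3/2$.

The grid point $\gamma^\circ$ nearest to $\gamma_0$ satisfies $|c_{\gamma^\circ}|\le Cv/N$, so it is admissible for large $C_1$. Conversely, every retained cell contains a sample point. The oscillation bound thus gives $|c_\gamma|\le C'v$ on all retained cells whenever $\gamma$ is admissible.

*Step 2: bias and variance.* Fix a grid point $\gamma$ and a cell $A$ with $P(A)\ge v^3/2$ and $|c_\gamma|\le C'v$ on $A$. Given $x$, the variable $z_\pm^\top w$ is $N(u_\pm,q+r_\pm)$, where
$$u_\pm=z_\pm^\top m,\qquad r_\pm=T^2\big[\operatorname{tr}\{\Gamma(\Sigma-\tilde\Sigma)\Gamma^\top\}\pm2c_\gamma\big].$$
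On $A$ we have $|u_\pm|\le CTb\le C\sqrt{c_1}N$ and $|r_\pm|\le Cc_1N$. Take $c_1$ so small that $|u_\pm|+|r_\pm|\le N/5$.

The conditional mean of $\Phi_\pm$ is the sum of the coefficients, up to order $2N$, of the even function $\cosh(tu_\pm)e^{t^2r_\pm/2}$. By Cauchy's estimates on $|t|=2$, this sum differs from $\cosh(u_\pm)e^{r_\pm/2}$ by at most $4^{-N}e^{2N/5}/3$. Since $\cosh(u_\pm)e^{r_\pm/2}\ge e^{-N/10}$,
$$|\mathrm E\widehat M_\pm-M_\pm|\le M_\pm/4,\qquad M_\pm:=\mathrm E\{1_A\cosh(u_\pm)e^{r_\pm/2}\}\ge cn^{-0.08}.$$

For the variance, write $e^{-t^2q/2}=\mathrm E_\xi e^{\mathrm it\sqrt q\,\xi}$ with $\xi$ standard normal. Then
$$|\Phi_\pm|\le \mathrm E_\xi\sum_{j\le2N}\frac{(|z_\pm^\top w|+\sqrt q|\xi|)^j}{j!}\le v^{-N}\,\mathrm E_\xi\exp\{\sqrt v\,(|z_\pm^\top w|+\sqrt q|\xi|)\}.$$
Both $vq$ and $v(q+r_\pm)$ are at most $Cc_1N$. For small $c_1$, it follows that $\mathrm E(1_A\Phi_\pm^2)\le C(e/v)^{2N}\le Cn^{0.1}$.

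Chebyshev's inequality now gives $\widehat M_\pm/M_\pm\in[1/2,3/2]$ except with probability $Cn^{-0.74}$. There are $O(N^2/v^3)=O(n^{0.03}\log^2n)$ pairs $(\gamma,A)$. The bound therefore holds for all the pairs under consideration, except with probability $Cn^{-1/2}$.

*Step 3: comparison.* We have $1\le\cosh u_\pm\le e^{CTb}$ and $r_+-r_-=4T^2c_\gamma$. On the events above, every admissible point and retained cell satisfy
$$2T^2\inf_Ac_\gamma-C(1+Tb)\le\log(\widehat M_+/\widehat M_-)\le2T^2\sup_Ac_\gamma+C(1+Tb).$$
The criterion at $\gamma^\circ$ is thus at most $C(1+Tb)$. Applying (5) at the minimizer gives
$$\delta\|\widehat\gamma-\gamma_0\|\le C(T^{-2}+b/T)\le Cb\sqrt{v/K}.$$
The exceptional events add $O(n^{-1/2})$ to the risk. □

### A.4 Proof of the upper bound in Theorem 2

We may assume $b^2\le\delta$. Let $e_n$ be the largest deviation of a sample moment of $w$ of order two or four from its expectation. Then $\mathrm Ee_n\le Cn^{-1/2}$. Put $\chi=b^2/\delta+e_n/\delta^2$. It suffices to show that the error is $O(\chi)$ whenever $\chi$ is below a small constant.

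Let $W_0=\operatorname{diag}(\mathrm Eg_1,\mathrm Eg_2)^{-1/2}\Gamma(\gamma_0)$. Then $W_0\widehat SW_0^\top=I+O(b^2+e_n)$. The matrix $W=(W_0\widehat SW_0^\top)^{-1/2}W_0$ therefore satisfies
$$W\widehat SW^\top=I,\qquad W=W_0+O(b^2+e_n).$$
With $m=\mu-\tilde\mu$, normality gives, for every fixed $z\in\mathbb C^2$,
$$\mathrm E(z^\top w)^4=\mathrm E\{3(z^\top\Sigma z)^2+6(z^\top\Sigma z)(z^\top m)^2+(z^\top m)^4\}.$$
The sample mean differs from this polynomial by $O(e_n)$, uniformly over bounded $z$.

At $z^\top=(1,\mathrm i)W$ we have $z^\top\Sigma z=D+O(b^2+e_n)$, where $D=g_1/\mathrm Eg_1-g_2/\mathrm Eg_2$ is real. Lemma 1 gives $\mathrm ED^2\ge c\delta^2$. By the Cauchy–Schwarz inequality,
$$n^{-1}\sum_i\{(1,\mathrm i)Ww_i\}^4=3\,\mathrm E(D^2)\{1+O(\chi)\}.$$

Since $\widehat W$ also whitens $\widehat S$, the matrix $\widehat WW^{-1}$ is orthogonal. It acts on $\mathbb C$ as multiplication by some $e^{\mathrm i\phi}$, possibly after conjugation. The definition of $\widehat W$ forces $4\phi=O(\chi)$ modulo $2\pi$. Hence $\widehat W=W_0+O(\chi)$ up to the order and signs of its rows. Because $|\gamma_{10}\gamma_{20}|\le\bar\gamma^2<1$, the ordering rule selects the correct order, and the two ratios have error $O(\chi)$. □

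### A.5 Proof of the lower bounds in Theorems 1 and 2

**Lemma 2 (Matching implies closeness).** *Let $I/2\preceq D\preceq2I$ and $0<v\le c$. Suppose two pairs with $\|m\|^2\le vN$ and $\|\Delta\|\le v$ match to order $2N$, where $N\ge1$. Then their mixtures of $N(m,D+\Delta)$ are within $(Cv)^N$ in total variation.*

*Proof.* Let $q_t(y)$ be the difference between the two mixture densities of $N(tm,D+t^2\Delta)$. For a small constant $c'$, the Gaussian formula extends holomorphically to $|t|^2\le c'/v$. On this disc, $(D+t^2\Delta)^{-1}$ is bounded and has real part at least $I/4$. Therefore
$$|q_t(y)|\le C\exp(C|t|^2vN-c\|y\|^2)\le Ce^{CN-c\|y\|^2}.$$
For real $t$, the Fourier transform of $q_t$ at $\omega$ is $e^{-\omega^\top D\omega/2}$ times the difference of the two generating functions at $z=\mathrm it\omega$. By Fourier inversion, the $t$-derivatives of $q_t(y)$ of orders $0,\dots,2N$ vanish at zero. The Schwarz lemma gives $|q_1(y)|\le C(v/c')^Ne^{CN-c\|y\|^2}$. Integrating over $y$ proves the lemma. □

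**Reduction to hard pairs.** A *hard pair with separation $d$* consists of two points $\gamma^{(0)},\gamma^{(1)}\in\mathcal G$ at distance $d$, a fit that depends only on a fair sign $s$, and two laws $\pi_0,\pi_1$. Each $\pi_j$ has $O(\log^2n)$ atoms, and each atom specifies $s$, $f$, $g$ and a shock law. We require the following.

- (H1) With coefficient $\gamma^{(j)}$, every atom of $\pi_j$ satisfies (S1) and Assumption 2. Its variances lie in a fixed compact subinterval of $(\underline g,\bar g)$.
- (H2) Under each $\pi_j$, $|\rho-1|\le C\delta$ and $\det H_\rho\ge2\delta^2$.
- (H3) The two laws of $n$ independent copies of $(s,y)$ are within $1/10$ in total variation.

A hard pair forces risk at least $cd$. To see this, let $x$ be uniform on $[0,1]$, and let $s$ record the half containing $x$. Divide each half into $M$ equal intervals, and give each interval an independent atom from $\pi_j(\cdot\mid s)$. As $M\to\infty$, the resulting law satisfies (S2) with probability tending to one. The $n$ covariates also fall in distinct intervals with probability tending to one, and their atoms are then independent. The two mixtures of sample laws are thus within $1/10+o(1)$ in total variation. Le Cam's two-hypothesis argument gives the claim.

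Put $\eta=6\delta$ and $D_s=\operatorname{diag}(1+s\eta,1-s\eta)$. We have $\Gamma(\theta,-\theta)=\sqrt{1+\theta^2}\,R_\theta$, where $R_\theta$ is the rotation by $\arctan\theta$. For diagonal $G$, the covariance $R_\theta^\top GR_\theta$ arises from $\gamma=(\theta,-\theta)$ with shock covariance $(1+\theta^2)G$. Moreover,
$$\|R_\theta^\top GR_\theta-G\|\le|\theta|\,|G_{11}-G_{22}|.\tag{6}$$
If $\rho'$ is an independent copy of $\rho$, then
$$\det H_\rho=\tfrac12\,\mathrm E\{(\rho-\rho')^2/(\rho\rho')\}.\tag{7}$$
Suppose $\|G-D_s\|\le\eta/2$. Then $\rho\ge1+\eta$ for $s=1$ and $\rho\le1$ for $s=-1$. By (7), $\det H_\rho\ge\eta^2/8$, so (H2) holds.

**Theorem 1.** Use the fit $\tilde\gamma=0$, $\tilde\mu=0$, $\tilde\Sigma=D_s$. Take $\gamma^{(0)}=0$ and $\gamma^{(1)}=(\theta,-\theta)$, with $\theta=\tau/(4\eta)$ and $\tau\le v/6$. The separation has order $\tau/\delta$. In each of the next three constructions, both $G$ and $\Sigma$ lie within $v$ of $D_s$, and the mean has norm at most $b$. Thus (H1) and (H2) hold for small $c_0$ and $\delta_0$. Pairs 2 and 3 are needed only when $b>0$.

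*Pair 1: sampling error.* Compare $N(0,D_s)$ with $N(0,R_\theta^\top D_sR_\theta)$. By (6), the Kullback–Leibler divergence of the samples is $O(n\tau^2)$. Hence (H3) holds with $\tau=c\min(v,n^{-1/2})$.

*Pair 2: general shocks.* Take $\tau=c\min(v,b^2)$ and $V=R_\theta^\top(D_s+2\tau I)R_\theta-D_s$. By (6), $\tau I\preceq V\preceq3\tau I$. Let $y=V^{1/2}\xi+u$, where $\xi$ has two independent fair signs and $u\sim N(0,D_s)$ is independent of $\xi$.

Under $\pi_0$, the first term is the conditional mean, and its squared norm is at most $6\tau\le b^2$. Under $\pi_1$, the mean is zero and all of $y$ is noise. Every linear combination of this noise has kurtosis at most three. The two laws of $(s,y)$ are identical.

*Pair 3: Gaussian shocks.* Pair 1 suffices if $v<n^{-1/2}$. Otherwise $K_v\ge1$. Put
$$N=\lceil6K_v\rceil,\qquad b'=\min(b,\sqrt{vN}),\qquad \tau=c\min(b'^2,\,b'\sqrt{v/N}).$$
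Then $\tau\asymp\min(v,b^2,b\sqrt{v/K_v})$. Let $\Delta=(v/2)\operatorname{diag}(\xi_1,\xi_2)$, with $\xi_1,\xi_2$ independent with law $\nu_N$. Under $\pi_1$, use mean zero and covariance
$$R_\theta^\top(D_s+\Delta+2\tau I)R_\theta=D_s+\Delta+V .$$
By (6), $\|V-2\tau I\|\le\theta(2\eta+v)\le\tau$.

For each $s$, apply Proposition 1 with $(b',v/2)$. Under $\pi_0$, use the resulting mean $m'$ and the diagonal covariance $D_s+\Delta'$. Carathéodory's theorem reduces both laws to $O(N^2)$ atoms without changing the matched coefficients. By Lemma 2, the distance per observation is at most
$$(Cv)^N\le(v/e)^{N/2}\le n^{-3},$$
which gives (H3).

Pairs 1 and 2 give the lower bound on $\mathcal R_n$. Pairs 1 and 3 give the lower bound on $\mathcal R_n^G$.

**Theorem 2.** Use the fit $\tilde\gamma=0$, $\tilde\mu=0$, $\tilde\Sigma=I$. The observed sign $s$ now plays no role. We compare $\gamma=(\theta,-\theta)$ at two opposite values of $\theta$. Fix $0<\theta_0\le\bar\gamma$ with $1+\theta_0^2<\bar g$. Let $s'$ be a hidden fair sign, and let $(r,\phi)$ be the polar coordinates of $R_\theta y$.

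*Pair 4: general shocks.* Given $s'$, let $R_\theta y$ have the standard normal density multiplied by $1+2s'\eta\cos2\phi$. Its mean is zero and its covariance is $D_{s'}$. Its coordinates have kurtosis at most four for small $\eta$. Condition (H2) follows as before, with $s'$ in place of $s$. Averaging over $s'$ gives $y\sim N(0,I)$ for every $\theta$. Taking $\theta=\pm\theta_0$ proves $\mathcal R_n\ge c$.

*Pair 5: sampling error.* Let $R_\theta y\sim N(0,D_{s'})$ instead. The mixture density is a radial function times $\cosh(A\cos2\phi)$, where $A=\eta r^2/\{2(1-\eta^2)\}$. Its score for rotation is bounded by $A^2$, so the Fisher information for $\theta$ is $O(\eta^4)$. The squared Hellinger distance between the laws at $\pm\theta$ is therefore $O(\eta^4\theta^2)$. Thus (H3) holds with $|\theta|=c\min\{1,\delta^{-2}n^{-1/2}\}$.

The risk is nondecreasing in $v$. Combining Pair 5 with Theorem 1 at $v=c_0\delta$ proves the displayed lower bound in Theorem 2.

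*Pair 6: large mean error.* We use the Brownian representation in [17]. Let $B_1,B_2$ be independent Brownian motions, and put $\beta=C_2\delta$. Let $t_k$ be the smaller of $\beta$ and the exit time of $B_k$ from $(-\sqrt\beta,\sqrt\beta)$. Given the stopped paths, let $R_\theta y$ be normal with
$$\text{mean }m=(B_1(t_1),B_2(t_2))^\top,\qquad \text{covariance }I+\Delta,\quad \Delta=-\operatorname{diag}(t_1,t_2).$$

Brownian scaling gives $\operatorname{Var}(t_k)=c\beta^2$ with $c>0$. For $\beta\le1/2$, (7) and conditioning on $t_2$ give
$$\det H_\rho\ge\tfrac14\operatorname{Var}(\rho)\ge\tfrac14\operatorname{Var}(t_1).$$
Thus (H2) holds for a large absolute $C_2$. Since $\|m\|^2\le2\beta$ and $\|\Delta\|\le\beta$, condition (H1) holds when $b^2,v\ge C_0\delta$ and $\delta_0$ is small.

Optional stopping gives $\mathrm E\exp(z^\top m+z^\top\Delta z/2)=1$, so this pair matches $(0,0)$ to every order. Take $N=\lceil3\log n\rceil$. Carathéodory's theorem leaves $O(N^2)$ atoms while preserving $\mathrm E\rho$, $\mathrm E\rho^{-1}$ and the coefficients up to order $2N$. By Lemma 2, applied with $2\beta$ in place of $v$, the law of $y$ is within $(2C\beta)^N\le n^{-3}$ of $N(0,I)$ for every $\theta$. Taking $\theta=\pm\theta_0$ proves $\mathcal R_n^G\ge c$. □

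### A.6 Proof of Theorem 3 and Corollary 1

**Part (a).** Every Gaussian lower bound came from Pairs 1, 3, 5 and 6. Take the relevant pair for $(\delta,b/2,v/2)$, with $C_0$ large enough to permit this. Its separation $d$ changes only by a constant factor.

*Construction.* Put $\ell=\lceil4\log_2n\rceil$ and $p=\lceil n^{a/2}\rceil$. Apply Assumption 3 with $q=\lceil4/a\rceil$, so that $p^q\ge n\ell$ for large $n$. Let the covariate consist of one bit for $s$ and $\ell$ independent random $k$-tuples $S_0,\dots,S_{\ell-1}$. Encode each index by a standard basis vector of $\mathbb R^p$. Then $J=1+\ell kp\le n^a$ for large $n$.

For a key $\sigma$, define
$$U=2^\ell\,1\{s=1\}+\sum_{l<\ell}2^lQ(\sigma_{S_l}).$$
Split each half of $\{0,\dots,2^{\ell+1}-1\}$ into consecutive intervals, one for each atom of $\pi_j(\cdot\mid s)$. Choose their relative lengths within $2^{-\ell}$ of the atom probabilities. Let $P_{j,\sigma}$ be the Gaussian law with coefficient $\gamma^{(j)}$ in which $U$ selects $(f,g)$.

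*Network representation.* Each bit of $\sigma_{S_l}$ is linear in $x$. On binary vectors,
$$Q(u)=\sum_{u':\,Q(u')=1}\Big(1-\sum_i|u_i-u'_i|\Big)_+,$$
and each $|u_i-u_i'|$ is affine in $u_i$. Thus $U$ is linear in a ReLU layer of width at most $2^k\ell+1$.

For integers, $1\{U\ge t\}=(U-t+1)_+-(U-t)_+$. A second layer of width $O(\log^2n)$ therefore computes each selected mean and each selected variance index. All parameters are $O(n^4)$.

GELU and softplus differ from ReLU by a bounded function. For either activation $\psi$, replace $t_+$ by $n^{-10}\psi(n^{10}t)$. For large $n$, the outputs change by at most $n^{-5}$ and the parameters remain below $n^{15}$. The modified law lies in $\mathcal N_n$. It satisfies (S1) and Assumption 2 because of the slack in (H1), $b$ and $v$. Its sample law is within $o(1)$ of that of $P_{j,\sigma}$.

*Curvature.* The predicate $Q$ is balanced, since otherwise counting ones would contradict Assumption 3. A random key has a fraction $1/2+O_P(p^{-1/2})$ of ones. Given the key, the $\ell$ output bits are therefore independent with bias $O_P(p^{-1/2})$. The law of the selected atom is thus within $o_P(1)$ of $\pi_j$ in total variation. By (H2) and (7), $\det H_\rho$ changes by $o_P(\delta^2)$. The change of activation contributes $O(n^{-5})=o(\delta^2)$. Hence (S2) holds for all but a vanishing fraction of keys.

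*Reduction.* Suppose a polynomial-size circuit recovers $j$ with probability at least $0.9$ at all these laws that satisfy (S2). Given $n\ell$ tuples with challenge bits, draw $j$ and the signs uniformly. Use the challenge bits to select the atoms, draw the outcomes, and accept if the circuit recovers $j$.

For pseudorandom bits, the acceptance probability is at least $0.9-o(1)$. For fair bits, the tuples are independent of $j$ and of the pairs $(s_i,y_i)$. By (H3), the acceptance probability is then at most $0.55+o(1)$. The advantage exceeds $1/3$ for large $n$.

All auxiliary randomness can be drawn in advance, including one encoded outcome for each observation and each atom. By averaging, some fixed realization retains the advantage. The distinguisher is then a circuit of size polynomial in $p$. If such circuits existed for infinitely many $n$, Assumption 3 would fail. Applied to Pair 6, this proves Corollary 1.

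Finally, an estimator with maximal risk below $d/30$ has error below $d/3$ with probability at least $0.9$. Thresholding its first coordinate would recover $j$. This proves part (a).

**Part (b).** For a given $J$, the model has $S\le C_an^a\log^3n$ parameters. Clip the variances to $[\underline g,\bar g]$, which leaves the laws under consideration unchanged. The functions $(\mu,\Sigma)$ are $n^C$-Lipschitz in the parameters, uniformly in $x$. There is therefore a grid $\mathcal F$ with $\log|\mathcal F|\le CS\log n$ that approximates them uniformly within $n^{-2}$. The sample law is within $C/n$ in total variation of that generated by some $\vartheta^*\in\mathcal F$ with the same covariate law.

Maximize the conditional likelihood over $\mathcal F$. Two normal laws with covariances $\Sigma,\Sigma'$ in a fixed compact set of positive definite matrices have Hellinger affinity at most $1-c\|\Sigma-\Sigma'\|^2$, whatever their means. Apply Markov's inequality to the square root of the likelihood ratio. Under $\vartheta^*$, a given $\vartheta$ has likelihood at least that of $\vartheta^*$ with probability at most
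$$\exp\{-cn\,\mathrm E\|\Sigma_\vartheta-\Sigma_{\vartheta^*}\|^2\}.$$
A union bound shows that the maximizer satisfies $\mathrm E_x\|\widehat\Sigma-\Sigma\|^2\le CS\log n/n$, except with probability $C/n$. Since $\Gamma(\widehat\gamma)$ diagonalizes $\widehat\Sigma$, Lemma 1 gives
$$\|\widehat\gamma-\gamma_0\|\le C\delta^{-1}\sqrt{S\log n/n}\le C_a\delta^{-1}n^{(a-1)/2}\log^2n .$$
The exceptional event adds $O(1/n)$ to the risk. □
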